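# Matching Error Bounds for Finite Population Totals under High Dimensional Neural Network Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how accurately a finite population total can be estimated from $n$ of $N$ units when the regression function is a logistic network with $d$ inputs, one hidden layer of any width, and output weights of total size at most $\Delta$. Put $Q=N(N-n)/n$ and $\delta=\Delta\sqrt{d/n}$. Under simple random sampling, a bagged least squares network estimator is design unbiased and has variance at most $Q(S+C\delta)^2$ in every population, where $S$ is the residual standard deviation of the best network. The bound has no logarithmic factor. Two lower bounds show how far it can be improved. For noise-free responses, $d\le n$, auxiliary vectors in general position and a sampling fraction bounded below, the minimax mean squared error over all designs and estimators is of order $Q\delta^2$. For normal auxiliary vectors, normal errors with standard deviation $0\le\sigma\le\Delta$, and $n^\gamma\le d\le n$ with $\gamma>0$ fixed, it is $Q(\sigma+\Theta(\delta))^2$ for large $n$. This last result holds for simple random sampling at every sampling fraction, and over all adaptive designs when the fraction is bounded below.

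**Keywords:** Neural Networks, Finite Population Total, Minimax Lower Bound, Bagging, Adaptive Sampling

## 1. Introduction

Consider a population $U=\{1,\dots,N\}$ with auxiliary vectors $x_i\in\mathbb R^d$ known for all units. A survey variable $y_i$ is observed on a sample $s$ of size $n$, and the target is $T=\sum_{i\in U}y_i$. Write $r=U\setminus s$ and $f=n/N$. The usual superpopulation model is

$$y_i=m(x_i)+\varepsilon_i, \tag{1}$$

with independent centred errors of variance $\sigma^2$.

Were, Orwa and Otieno [1] predict the unsampled values by a least squares neural network, in place of the kernel and local polynomial fits of [2] [3]. Networks had earlier been used for calibration in [4]. The analysis in [1] concerns consistency and arrives, as the width grows, at the mean squared error $(1-f)\sigma^2/n$ on the scale of the mean. On the scale of the total this is the Godambe–Joshi bound [5], namely $Q\sigma^2$ with $Q=N^2(1-f)/n$.

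That formula contains no cost of learning the network, and it vanishes at $\sigma=0$. The noise-free case matters in [1] itself. Its survey variable, the Human Development Index, is computed from the four auxiliary variables used there.

We identify the missing term. With $\delta=\Delta\sqrt{d/n}$, where $\Delta$ bounds the output weights, the results are as follows.

- Under simple random sampling, $Q(\sigma+C\delta)^2$ is attainable for all auxiliary vectors and all $\sigma\le\Delta$, provided the least squares problems are solved to within $\delta^2$ (Theorem 3.3).
- If $\sigma=0$, $d\le n$ and $f$ is fixed, the minimax mean squared error is of order $\Delta^2d$ in **every** population in general position (Theorem 3.4). In particular, the best error for the total does not grow with $N$.
- For normal auxiliary vectors and errors, $\sigma\le\Delta$, $n^\gamma\le d\le n$ and large $n$, no estimator beats $Q(\sigma+c\delta)^2$ under simple random sampling. If $f$ is bounded below, no adaptive design does so either (Theorem 3.7).

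Our estimator applies the subsampling Rao–Blackwell method of Sanguiao Sande and Zhang [6], and its unbiasedness is due to them. Recent work [7] [8] explains how orthogonality permits slowly converging learners in survey estimation. The closest quantitative result known to us is the prediction bound of Srebro, Sridharan and Tewari [9]. It requires bounded losses and has $\delta(\log n)^{3/2}$ in place of $\delta$.

In noise-free classification, voting over subsamples is known to remove logarithms [10] [11] [12] [13]. Lemma 3.2 borrows from those papers the idea of testing one fit on observations that another has not seen. Here the fits are real valued, they are averaged, and the model may be wrong.

The main lower bound rests on a random network whose values imitate independent noise. Hiding one function along a random direction by matching moments is a known device [14] [15]. The new step is to let hidden neurons serve as the noise that hides larger ones, so that the construction can start from $\sigma=0$. Unlike the memorizing networks of [16], this network is drawn before the auxiliary vectors.

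## 2. Estimation of Finite Population Totals Using Bagged Neural Networks

Let $\psi(z)=1/(1+e^{-z})$ and define

$$O(\Delta)=\Big\{v_0+\sum_{h=1}^Hv_h\psi(w_{0h}+w_h^{\mathrm T}x):\ H\ge1,\ \sum_{h=0}^H|v_h|\le\Delta\Big\}. \tag{2}$$

This is the union over $H$ of the sieves of [1]. Their bound $H\Delta$ on the input weights can always be met by adding idle neurons.

For $A\subseteq U$, let $P_Ag$ be the mean of $g$ over $A$ and put $\|g\|_A^2=P_Ag^2$. Let $\operatorname{Cov}_A$ denote covariance over $A$ with divisor $|A|-1$.

Put $t=\lfloor n/2\rfloor$. To each set $D$ of $t$ units, assign a network $\hat m_D\in O(\Delta)$, computed from the data in $D$, such that

$$\|y-\hat m_D\|_D^2\le\inf_{m\in O(\Delta)}\|y-m\|_D^2+\zeta. \tag{3}$$

The estimator is

$$\hat T_{\rm bag}=\sum_{i\in s}y_i+\binom nt^{-1}\sum_{D\subset s,\ |D|=t}\Big\{\sum_{j\in r}\hat m_D(x_j)+(N-n)P_{s\setminus D}(y-\hat m_D)\Big\}. \tag{4}$$

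### Notes on the Estimator

1) It differs from the estimator of [1] by averaging over half-samples and adding the mean residual of the units left out.

2) Any rule satisfying (3) is allowed. We make no claim about the computing time needed to satisfy it.

3) Maurey's sampling argument [17] shows that restricting (2) to $H$ neurons raises the infimum in (3) by at most $\Delta^2/H$. Width of order $n/d$ therefore suffices for $\zeta\le\delta^2$.

## 3. Theoretical Properties

### 3.1. Assumptions

Throughout, $2\le n<N$. The letters $c,C$ denote positive constants, absolute unless stated otherwise. Each theorem names the assumptions it uses.

1) The sample is a simple random sample without replacement (SRS), drawn independently of the population values.

2) The auxiliary vectors are in general position: any $d+1$ or fewer are affinely independent.

3) Model (1) holds with independent standard normal vectors $x_i$ and independent $N(0,\sigma^2)$ errors. Moreover, $0\le\sigma\le\Delta$ and $(\log n)^3\le d\le n$.

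A *strategy* selects $n$ distinct units one at a time and then reports an estimate $\hat T$. Each choice may depend on all auxiliary vectors, on the responses already seen, and on independent randomization. Unbiasedness is not required.

For a fixed population, let $K\subset\mathbb R^N$ be the closure of $\{(m(x_i))_{i\in U}:m\in O(\Delta)\}$. This set is convex and symmetric, with coordinates bounded by $\Delta$. Zero is a relative interior point, so for $0<\lambda<1$ every vector of $\lambda K$ is realized exactly by a network in $O(\Delta)$.

**Lemma 3.1.** *Let $g\in\mathbb R^N$, and let $G$ be an SRS of size $q\ge1$ from $B\subseteq U$. Then*

$$E\sup_{u\in2K}|(P_G-P_B)(gu)|\le C\Delta\sqrt{d/q}\;\|g\|_B.$$

*Proof.* Since $\psi(z)=\int_0^11\{\psi(z)>v\}\,dv$, the supremum is at most $2\Delta\sup_h|(P_G-P_B)(gh)|$. Here $h$ ranges over the indicators $1\{w_0+w^{\mathrm T}x>0\}$, a class of VC dimension $d+1$.

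Sampling with replacement can only increase the expectation of a convex function of the sample sum [18, Proposition A.1.9]. The class $\{gh\}$ has envelope $|g|$, and its uniform entropy integral is at most $C\sqrt d$ [18, Theorem 2.6.4]. The maximal inequality [18, Theorem 2.14.1] bounds the expected supremum by a constant times this integral times $\|g\|_B/\sqrt q$. ∎

### 3.2. Design Unbiasedness and Variance

The next lemma shows that averaging turns small training error into small prediction error, with no logarithmic loss.

**Lemma 3.2.** *Assign a vector $u_D\in2K$ to every set $D\subset U$ of size $t$. Suppose that $E\|u_D\|_D^2\le\alpha^2$ when $D$ is an SRS. Let $\bar u_A$ be the average of $u_D$ over $D\subseteq A$. If $A$ is an SRS of size $a_0=t+\lfloor n/4\rfloor$, then*

$$E\|\bar u_A\|_{U\setminus A}^2\le2(\alpha+C\delta)^2.$$

*Proof.* Write $R(a)^2=E\|\bar u_A\|_{U\setminus A}^2$ when $A$ is an SRS of size $a$. Fix $t\le b\le a\le a_0$. Given $A$, draw independent uniform subsets $B,D\subseteq A$ of sizes $b,t$, and put $g=\bar u_B$. Both $g$ and $u_D$ have conditional mean $\bar u_A$, so

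$$R(a)^2=E\,P_{U\setminus A}(gu_D).$$

Put $G=D\setminus B$ and $q=|G|$. Permutation symmetry gives three facts.

- The size $q$ is independent of $B$, and it is also independent of $D$.
- Given $(B,q)$, each of $G$ and $U\setminus A$ is an SRS from $U\setminus B$.
- Given $(D,q)$, the set $G$ is an SRS from $D$.

For $q\ge1$,

$$P_{U\setminus A}(gu_D)\le\|g\|_G\|u_D\|_G+\sup_{u\in2K}|(P_G-P_{U\setminus B})(gu)|+\sup_{u\in2K}|(P_{U\setminus A}-P_{U\setminus B})(gu)|.$$

Given $q$, the first term has expectation at most $\alpha R(b)$, by Cauchy–Schwarz. Apply Lemma 3.1 conditionally on $(B,q)$ to the other two terms, noting that $|U\setminus A|\ge n/4\ge q$. This gives

$$E[P_{U\setminus A}(gu_D)\mid q]\le\big(\alpha+C\Delta\sqrt{d/(q+1)}\big)R(b).$$

The same bound holds for $q=0$, because $|u_D|\le2\Delta$.

The variable $q$ is hypergeometric, and Vandermonde's identity gives

$$E\frac1{q+1}=\frac{\sum_{q\ge0}\binom{a-b+1}{q+1}\binom b{t-q}}{(a-b+1)\binom at}\le\frac{a+1}{(t+1)(a-b+1)}\le\frac2{a-b+1}.$$

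Hence

$$R(a)^2\le\big(\alpha+C\Delta\sqrt{d/(a-b+1)}\big)R(b). \tag{5}$$

Take $a_j=t+\lfloor2^{-j}n/4\rfloor$ for $j\ge0$. Then $a_j-a_{j+1}+1\ge2^{-j}n/8$, so (5) yields

$$R(a_j)^2\le2^{j/2}(\alpha+C\delta)R(a_{j+1}).$$

The number $R^*=\sup_j2^{-j/2}R(a_j)$ is at most $2\Delta$ and satisfies $(R^*)^2\le\sqrt2(\alpha+C\delta)R^*$. Since $R(a_0)\le R^*$, the lemma follows. ∎

**Theorem 3.3.** *Let the pairs $(x_i,y_i)$ be arbitrary and fixed, and put*

$$S^2=\inf_{m\in O(\Delta)}\frac1{N-1}\sum_{i\in U}(y_i-m(x_i))^2.$$

*Under Assumption 1, $E\hat T_{\rm bag}=T$ and*

$$\operatorname{Var}(\hat T_{\rm bag})\le Q\{(S+C\delta)^2+C\zeta\}. \tag{6}$$

*Consequently, under model (1) with $m\in O(\Delta)$, $\sigma\le\Delta$ and $\zeta\le\delta^2$,*

$$E(\hat T_{\rm bag}-T)^2\le Q(\sigma+C\delta)^2. \tag{7}$$

*Proof.* Let $m^*$ be the Euclidean projection of $y$ on $K$. Put $e=y-m^*$, $\bar e=P_Ue$ and $u_D=\hat m_D-m^*\in2K$. Convexity gives $P_U(eu_D)\le0$, and (3) gives $\|u_D\|_D^2\le2P_D(eu_D)+\zeta$. Therefore

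$$\|u_D\|_D^2+2|P_U(eu_D)|\le2(P_D-P_U)(eu_D)+\zeta.$$

Lemmas 3.1 and 3.2 now give

$$E\|u_D\|_D^2+2E|P_U(eu_D)|\le C\delta S+\zeta,\qquad R_0^2:=R(a_0)^2\le C(\delta S+\delta^2+\zeta). \tag{8}$$

Let $D$ be uniform among the $t$-subsets of $s$. By (4),

$$\frac{\hat T_{\rm bag}-T}{N-n}=W_0-W_1,\qquad W_0=(P_s-P_r)e,\quad W_1=E[(P_{s\setminus D}-P_r)u_D\mid s].$$

Given $D$, the sets $s\setminus D$ and $r$ form a uniform split of $U\setminus D$. Thus $EW_1=0$. Also $EW_0=0$, so the estimator is unbiased.

For a uniform split of a set $B$ into parts $G,G'$ of fixed sizes, the standard covariance formula is

$$E[(P_G-P_{G'})g\cdot(P_G-P_{G'})h]=\Big(\frac1{|G|}+\frac1{|G'|}\Big)\operatorname{Cov}_B(g,h). \tag{9}$$

Put $\kappa=1/n+1/(N-n)$, so that $(N-n)^2\kappa=Q$. By (9),

$$EW_0^2\le\kappa(S^2-\bar e^2).$$

Next insert a uniform set $A$ of size $a_0$ between $D$ and $s$. Then $W_1=E[(P_{s\setminus A}-P_r)\bar u_A\mid s]$. Since $n-a_0\ge n/4$, Jensen's inequality and (9) give

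$$EW_1^2\le8\kappa R_0^2.$$

For the cross term, condition on $D$. Both $W_0$ and $(P_{s\setminus D}-P_r)e$ are affine in $\sum_{s\setminus D}e_i$, with slopes $\kappa$ and $1/(n-t)+1/(N-n)$ respectively. Hence (9) gives

$$EW_0W_1=\kappa\,E\operatorname{Cov}_{U\setminus D}(e,u_D).$$

The last expectation is, in absolute value, at most

$$2\big\{E|P_{U\setminus D}(eu_D)|+2\Delta E|(P_{U\setminus D}-P_U)e|+|\bar e|\,|EP_{U\setminus D}u_D|\big\}.$$

The first two terms in braces total at most $C(\delta S+\zeta)$, by (8) and Lemma 3.1 applied to the SRS $U\setminus D$. For the third, $|EP_{U\setminus D}u_D|=|EP_{U\setminus A}\bar u_A|\le R_0$. Altogether,

$$\operatorname{Var}(\hat T_{\rm bag})/Q\le S^2-\bar e^2+4|\bar e|R_0+8R_0^2+C(\delta S+\zeta)\le S^2+12R_0^2+C(\delta S+\zeta).$$

With (8), this proves (6). Under model (1), $(ES^2)^{1/2}\le\sigma\sqrt{N/(N-1)}\le\sigma+\delta$, and (7) follows. ∎

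### 3.3. Lower Bound for Noise-Free Populations

The next proof uses random signs on unvisited locations, as in Bakhvalov's method [19].

**Theorem 3.4.** *Let $d\le n$ and $y_i=m(x_i)$.*

*(i) In every population satisfying Assumption 2, every strategy has*

$$\sup_{m\in O(\Delta)}E(\hat T-T)^2\ge\frac{\Delta^2d(1-f)}{100}=\frac{f^2}{100}\,Q\delta^2.$$

*(ii) For every $N>n$, there is a population in which this supremum is at least $Q\delta^2/3200$ for every strategy.*

*Proof.* Suppose that the units occupy $M$ locations in general position, where $n<M\le N$, with at least $\ell=\lfloor N/M\rfloor$ units at each.

Any set of at most $d$ locations lies on a hyperplane that misses all the others. Its indicator on the population is a limit of differences of two logistic neurons. Thus, for $z\in\{-1,0,1\}^M$ with at most $d$ nonzero entries, the values $\Delta z_j/5$ form a vector of $\frac45K$. They are therefore realized by a network in $O(\Delta)$.

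Take the $z_j$ independent and symmetric, each nonzero with probability $p=d/(2M)$, and condition on $|\operatorname{supp}z|\le d$. By Markov's inequality, $|\operatorname{supp}z|<d$ has probability at least $1/2$.

Let $F_j$ be the event that location $j$ is never visited. It is determined by the randomization and the entries other than $z_j$. Given those entries, $z_j$ is nonzero with probability $p$ whenever fewer than $d$ of them are nonzero. At least $M-n$ locations are unvisited, so

$$\sum_j\Pr(F_j,\ z_j\ne0)\ge p\sum_j\Pr(F_j,\ |\operatorname{supp}z|<d)\ge\frac{p(M-n)}2.$$

Given the observations and the support of $z$, the signs at unvisited locations are independent and fair. The Bayes risk is therefore at least

$$\frac{\Delta^2\ell^2d(M-n)}{100M}.$$

Taking $M=N$ proves (i), and also (ii) when $N\le2n$. Otherwise take $M=2n$, for which $\ell\ge N/(4n)$. ∎

### 3.4. Minimax Mean Squared Error

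From now on in this section, $m$ must be chosen before the auxiliary vectors are drawn. Write $I(\eta)$ for the Fisher information for location of a random variable $\eta$, and $Z$ for a standard normal variable. We use three published results.

- **Hobby–Rice [20].** For each $k$ there is a function $\phi:\mathbb R\to\{-1,1\}$ with at most $k$ jumps such that $E\phi(Z)Z^l=0$ for $0\le l<k$.
- **Stam [21].** For independent variables, $1/I(\eta+\eta')\ge1/I(\eta)+1/I(\eta')$, with the convention $1/\infty=0$.
- **Van Trees [22].** Let $\mu$ have density proportional to $\cos^2(\pi\mu/\Delta)$ on $[-\Delta/2,\Delta/2]$. Given $n$ independent observations of $\mu+\eta$, where $\eta$ has a smooth positive density, every estimator satisfies $E(\hat\mu-\mu)^2\ge1/(nI(\eta)+4\pi^2/\Delta^2)$.

**Lemma 3.5.** *Let $\phi$ be as above, with $k\ge2$. Let $x_1,\dots,x_M$ be standard normal vectors in $\mathbb R^d$, let $\theta$ be uniform on the unit sphere, let $\xi_i$ be fair signs, and let $\eta_i$ be copies of a variable with Fisher information at most $I$. Assume all are independent. If $a>0$ and $Ma^2I\le d/8$, then the laws of*

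$$(x_i,\ \eta_i+a\phi(\theta^{\mathrm T}x_i))_{i\le M}\qquad\text{and}\qquad(x_i,\ \eta_i+a\xi_i)_{i\le M}$$

*are within total variation distance $a\sqrt{MI}\,(k/d)^{k/4}$.*

*Proof.* Let $p_\pm$ be the densities of $\eta_1\pm a$, and put $h=(p_+-p_-)/(p_++p_-)$. Given $\theta$, the likelihood ratio of one pair against the second law is $1+\phi(\theta^{\mathrm T}x)h(y)$. Under the second law,

$$\beta:=Eh(y)^2=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le a^2I.$$

Let $\theta'$ be an independent copy of $\theta$, and put $\rho=\theta^{\mathrm T}\theta'$. The Hermite expansion of $\phi$ has no terms of degree below $k$, so

$$\Gamma(\rho):=E_x\,\phi(\theta^{\mathrm T}x)\phi(\theta'^{\mathrm T}x)\quad\text{satisfies}\quad|\Gamma(\rho)|\le|\rho|^k.$$

The spherical moments satisfy $E\rho^{2l}\le(2l-1)!!/d^l$. Consequently $E\rho^{2k}\le(k/d)^k$ and $Ee^{d\rho^2/4}\le\sqrt2$. The chi-square divergence between the two laws is thus

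$$E(1+\beta\Gamma(\rho))^M-1\le M\beta\,E\big[|\rho|^ke^{d\rho^2/8}\big]\le2^{1/4}M\beta\,(k/d)^{k/2}.$$

Total variation is at most half its square root. ∎

**Lemma 3.6.** *Let $M$ exceed an absolute constant, let $(\log M)^2\le d\le M$, and let $0\le\sigma\le\Delta$. There are a random network $u\in O(\Delta/2)$, always of mean zero under the standard normal law, and a centred variable $\eta$ with the following properties.*

*(a) The variable $\eta$ has a smooth positive density, $E\eta^4\le C\Delta^4$, and*

$$I(\eta)^{-1/2}\ge\sigma+\tau_M,\qquad\tau_M=c\,\frac{\log d}{\log M}\,\Delta\sqrt{d/M}.$$

*(b) Let $x_i$ be standard normal vectors, $\varepsilon_i\sim N(0,\sigma^2)$, and $\eta_i$ copies of $\eta$, all independent of each other and of $u$. Then the laws of $(x_i,u(x_i)+\varepsilon_i)_{i\le M}$ and $(x_i,\eta_i)_{i\le M}$ are within total variation distance $M^{-8}$.*

*Proof.* Take $k=\lceil100\log M/\log d\rceil$. For large $M$ we have $k\le\sqrt d$. Since $\sqrt z/\log z$ increases for $z\ge e^2$, it follows that

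$$(k/d)^{k/4}\le M^{-25/2},\qquad k\sqrt{d/M}\le101.$$

We first work with threshold neurons. The function $\phi$ is a threshold network of total output weight at most $2k+1<3k$. All directions below are independent and uniform on the sphere.

*Step 1: a small amount of normal noise.* Put $J_0=M^{24}$ and $\sigma_0=\Delta M^{-13}$. With independent standard normal $Z_j$, define

$$u_0(x)=\sigma_0J_0^{-1/2}\sum_{j\le J_0}Z_j\phi(\theta_j^{\mathrm T}x).$$

Given the directions and the $x_i$, the vector $(u_0(x_i))_i$ is normal with covariance $\sigma_0^2\Sigma$. Here $\Sigma_{ii}=1$, and for $i\ne i'$,

$$E\Sigma_{ii'}^2\le J_0^{-1}+E\Gamma(\rho)^2\le2M^{-24}.$$

The distance between $N(0,\Sigma)$ and $N(0,\mathrm{Id})$ is at most $2\|\Sigma-\mathrm{Id}\|_F$. This follows from Pinsker's inequality if the norm is at most $1/2$, and is trivial otherwise. So, at a cost of $3M^{-11}$ in total variation, we may replace $u_0(x_i)+\varepsilon_i$ by independent normal noise of variance $\nu_0^2=\sigma^2+\sigma_0^2$.

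By Chebyshev's inequality, $\sum|Z_j|\le2J_0$ except with probability $1/J_0$. On the exceptional event, set $u_0=0$. The output weight of $u_0$ is then at most $6k\Delta/M\le\Delta/8$.

*Step 2: amplification.* Let $V$ be the sum of three independent uniform variables on $[-1,1]$. Its density is continuously differentiable, positive on $(-3,3)$, and quadratic near both endpoints. Hence $1\le I(V)<\infty$. Define

$$\lambda=10^{-5}\sqrt{d/M},\qquad b_j=\lambda\nu_{j-1},\qquad\nu_j^2=\nu_{j-1}^2+b_j^2/I(V).$$

Let $J$ be the largest integer with $\sum_{j\le J}b_j\le\Delta/(72k)$. Since $\nu_0\le2\Delta$ and $k\sqrt{d/M}\le101$, we have $J\ge1$. Since $b_{J+1}\le2b_J$, the sum is at least $\Delta/(216k)$. Moreover, $\nu_j-\nu_{j-1}\ge\lambda b_j/(3I(V))$, so

$$\nu_J\ge\sigma+c\lambda\Delta/k. \tag{10}$$

The $b_j$ grow geometrically with ratio $(1+\lambda^2/I(V))^{1/2}$, starting from $b_1\ge\lambda\sigma_0$. Thus $J\le C\lambda^{-2}\log M$.

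For a large integer $L$, put

$$u_j(x)=b_j\sum_{l=1}^L2^{-l}\sum_{v=1}^3\phi(\theta_{jlv}^{\mathrm T}x),\qquad u=u_0+u_1+\dots+u_J.$$

The output weight of $u$ is at most $\Delta/8+9k\sum b_j\le\Delta/4$.

With independent copies $V_1,\dots,V_J$ of $V$, define

$$\eta^{(j)}=\nu_0Z+\sum_{j'\le j}b_{j'}V_{j'}+2^{-L}\sum_{j'>j}b_{j'}V_{j'}.$$

Stam's inequality gives $I(\eta^{(j)})\le\nu_j^{-2}$. Let $\mathcal L_j$ be the law of

$$\Big(x_i,\ \eta_i^{(j)}+\sum_{j'>j}u_{j'}(x_i)\Big)_{i\le M},$$

where the $\eta_i^{(j)}$ are independent copies of $\eta^{(j)}$.

Starting from $\mathcal L_{j-1}$, replace the $3L$ occurrences of $\phi$ in $u_j$, one at a time, by signs that are independent across units. The result is $\mathcal L_j$, because

$$2^{-L}V+\sum_{l\le L}2^{-l}(\xi_{l1}+\xi_{l2}+\xi_{l3})$$

has the law of $V$.

At each replacement, the independent noise has Fisher information at most $\nu_{j-1}^{-2}$, and the amplitude is $2^{-l}\lambda\nu_{j-1}$. Lemma 3.5 therefore applies. The terms not yet replaced are added to both of its laws by the same randomized map, which cannot increase total variation. Summing over the replacements, $\mathcal L_0$ and $\mathcal L_J$ are within distance

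$$3J\lambda M^{-12}\le C\lambda^{-1}M^{-12}\log M\le M^{-11}.$$

*Step 3: passage to logistic neurons.* Fix $L$ so large that $M$ independent copies of $\eta^{(0)}$ are within distance $M^{-11}$ of $M$ independent copies of $\nu_0Z$.

Now replace $\phi$ by a sequence of logistic networks that converge to it almost everywhere, have normal mean zero, and have weight at most $3k$. These are obtained by steepening the neurons and adjusting the intercept. The matrices $\Sigma$ of Step 1 converge boundedly, so the bound of that step persists up to an arbitrarily small error. Once Step 1 has supplied normal noise with $\nu_0>0$, the changes in $u_1,\dots,u_J$ also have vanishing effect in total variation.

A sufficiently steep choice thus gives (b), with $\eta=\eta^{(J)}$. Part (a) follows from (10), since $\eta$ is $\nu_0Z$ plus an independent variable bounded by $\Delta$. ∎

**Theorem 3.7.** *Let Assumption 3 hold. Expectations are over the auxiliary vectors, the errors and the design. The inequality*

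$$\sup_{m\in O(\Delta)}E(\hat T-T)^2\ \ge\ Q\Big(\sigma+c\,\frac{\log d}{\log n}\,\delta\Big)^2 \tag{11}$$

*holds for $n\ge n_0$ in each of the following cases:*

*(i) for every strategy, if $f\ge f_0>0$, with $c,n_0$ depending only on $f_0$;*

*(ii) for every estimator under Assumption 1 and every $N>n$, with absolute $c,n_0$.*

*Proof.* Put $\hat\mu=(\hat T-\sum_sy_i)/(N-n)$, so that $\hat T-T=(N-n)(\hat\mu-P_ry)$. Given $m$ and everything observed, $P_ry$ has mean $P_rm\in[-\Delta,\Delta]$. We may therefore assume $|\hat\mu|\le\Delta$.

Use the prior $m=\mu+u$, where $\mu$ has the van Trees prior and $u$ is an independent network from Lemma 3.6. We shall take $M=N$ in case (i) and $M=n$ in case (ii). Write $\tau=\tau_M$ and $v=(\sigma+\tau)^2$. In both cases $c\Delta/\sqrt n\le\tau\le\Delta$. Hence, for any fixed $C$ and large $n$,

$$(1-C/n)v-C\Delta^2n^{-3}\ge(\sigma+\tau/2)^2. \tag{12}$$

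Call $y_i=\mu+\eta_i$ the comparison model. In it, $\operatorname{Var}\eta\ge1/I(\eta)\ge v$. By the van Trees inequality, estimating $\mu$ from $n$ observations has Bayes risk at least $(1-C/n)v/n$.

(i) In the comparison model, the responses are i.i.d. given $\mu$ and are independent of the auxiliary vectors. Whatever the strategy, the observed and unobserved responses remain i.i.d. given $\mu$. Thus

$$E(\hat\mu-P_ry)^2\ge\frac v{N-n}+\Big(1-\frac Cn\Big)\frac vn,\qquad E(\hat\mu-P_ry)^4\le C\Delta^4.$$

By Lemma 3.6 with $M=N$, the two entire populations can be coupled to agree except with probability $N^{-8}$. By Cauchy–Schwarz, passing to the network model lowers the first expectation by at most $C\Delta^2N^{-4}$. Multiplying by $(N-n)^2$ and using (12), the Bayes risk is at least $Q(\sigma+\tau/2)^2$.

(ii) If $N\le2n$, apply (i). Otherwise take $M=n$. The risk equals

$$(N-n)\sigma^2+(N-n)^2E(\hat\mu-P_rm)^2.$$

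Let $\tilde\mu$ be the average of $\hat\mu$ over the unsampled auxiliary vectors. It is a function of the sampled data alone. The same average of $P_rm$ is $\mu$, so Jensen's inequality gives $E(\hat\mu-P_rm)^2\ge E(\tilde\mu-\mu)^2$.

Couple the $n$ sampled pairs with the comparison model. The van Trees bound and (12) give $E(\tilde\mu-\mu)^2\ge(\sigma+\tau/2)^2/n$. Since $f<1/2$, the Bayes risk is at least

$$Q\{f\sigma^2+(1-f)(\sigma+\tau/2)^2\}\ge Q(\sigma+\tau/4)^2.\qquad∎$$

If $d\ge n^\gamma$, the ratio of logarithms in (11) is at least $\gamma$. In either setting of Theorem 3.7, inequalities (7) and (11) then give

$$\inf\,\sup_{m\in O(\Delta)}E(\hat T-T)^2=N^2\,\frac{1-f}n\Big(\sigma+\Theta\big(\Delta\sqrt{d/n}\big)\Big)^2, \tag{13}$$

uniformly over $0\le\sigma\le\Delta$. The constants depend only on $\gamma$ and, for adaptive designs, on $f_0$.

## 4. Comparison with Linear Estimators

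The numerical study in [1] favours networks over several smoothers. For linear smoothers, an advantage can be proved. Call a strategy *linear* if $\hat T=c_0+\sum_{i\in s}w_iy_i$, where the possibly random $s,c_0,w_i$ do not depend on the responses. This includes Horvitz–Thompson estimators under balanced designs. It also includes kernel, local polynomial and spline estimators whose tuning does not use the responses. The argument below is a second moment bound of the kind used for fixed bases in [17].

**Theorem 4.1.** *Suppose the $x_i$ are nonzero and the cosines $\rho_{ij}$ of their pairwise angles satisfy $|\rho_{ij}|\le\rho$ for $i\ne j$, where $0<\rho<1$. Put $k=\lceil\log(2N)/\log(1/\rho)\rceil$. For noise-free responses, every linear strategy has*

$$\sup_{m\in O(\Delta)}E(\hat T-T)^2\ge cQ\Delta^2/\sqrt k.$$

*Proof.* Take $y_i=\frac\Delta5(\xi+\operatorname{sign}\theta^{\mathrm T}x_i)$, with a fair sign $\xi$ and an independent uniform direction $\theta$. This vector belongs to $\frac45K$. Put $a_i=w_i1\{i\in s\}-1$. Given the sample and weights, the average squared error is at least

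$$\frac{\Delta^2}{25}\Big\{\Big(\sum_ia_i\Big)^2+\sum_{i,j}a_ia_j\,\frac2\pi\arcsin\rho_{ij}\Big\}.$$

The power series of $\arcsin$ has positive odd coefficients of order $l^{-3/2}$. Every matrix $(\rho_{ij}^l)$ is positive semidefinite. For $l\ge k$ its off-diagonal absolute row sums are at most $1/2$, so its eigenvalues are at least $1/2$. The double sum is therefore at least $ck^{-1/2}\sum a_i^2$.

Finally, put $A=\sum_sa_i$. Since $a_i=-1$ on $r$,

$$\Big(\sum_ia_i\Big)^2+\sum_ia_i^2\ge(A-(N-n))^2+\frac{A^2}n+N-n\ge\frac{(N-n)^2}{n+1}+N-n\ge\frac Q2.\qquad∎$$

Now fix $f\in(0,1)$ and take standard normal auxiliary vectors with $n^\gamma\le d\le n$. With probability tending to one, all $|\rho_{ij}|\le d^{-1/4}$, so $k$ is bounded. Table 1 lists the resulting orders.

**Table 1.** Worst-case mean squared error over $O(\Delta)$ for these populations, with noise-free responses.

| Method | Order |
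|---|---|
| Expansion estimator $N\bar y_s$ under SRS | $\Delta^2N$ |
| Best linear strategy | $\Delta^2N$ |
| $\hat T_{\rm bag}$ under SRS, with $\zeta\le\delta^2$ | $\Delta^2d$ |
| Best adaptive strategy | $\Delta^2d$ |

Least squares alone does not guarantee the last order. Suppose Assumption 2 holds, $N-n\ge d$ and all responses are zero. Some network in $O(\Delta)$ equals $\Delta/3$ at $d$ unsampled units and vanishes at all others. It fits the sample exactly, but its predicted total has squared error $\Delta^2d^2/9$.

## 5. Conclusion and Recommendations

Under the conditions of (13), the mean squared error formula of [1] gives the minimax risk once $\sigma$ is increased by a term of order $\Delta\sqrt{d/n}$. The uncorrected formula is then asymptotically attainable exactly when $\Delta^2d/(n\sigma^2)\to0$. The corrected one is attained by a design unbiased estimator, whose guarantee (6) needs no model.

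Three questions remain. For $\sigma>0$, the bounds may differ by the factor $\log n/\log d$ when $d$ grows more slowly than every power of $n$, and (11) does not cover fixed $d$. For normal auxiliary vectors and $f\to0$, we have not determined whether other designs improve on simple random sampling. Finally, the upper bound assumes nearly optimal least squares fits, so its attainment by backpropagation needs separate study.

## References

[1] Were, F.A., Orwa, G.O. and Otieno, R.O. (2022) Estimation of Finite Population Totals in High Dimensional Spaces. *Open Journal of Statistics*, **12**, 581-596.

[2] Dorfman, A.H. (1992) Nonparametric Regression for Estimating Totals in Finite Populations. *Proceedings of the Section on Survey Research Methods*, American Statistical Association, 622-625.

[3] Breidt, F.J. and Opsomer, J.D. (2000) Local Polynomial Regression Estimators in Survey Sampling. *Annals of Statistics*, **28**, 1026-1053.

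[4] Montanari, G.E. and Ranalli, M.G. (2005) Nonparametric Model Calibration Estimation in Survey Sampling. *Journal of the American Statistical Association*, **100**, 1429-1442.

[5] Godambe, V.P. and Joshi, V.M. (1965) Admissibility and Bayes Estimation in Sampling Finite Populations, I. *Annals of Mathematical Statistics*, **36**, 1707-1722.

[6] Sanguiao Sande, L. and Zhang, L.-C. (2021) Design-Unbiased Statistical Learning in Survey Sampling. *Sankhyā A*, **83**, 714-744.

[7] Dagdoug, M. and Haziza, D. (2026) Machine Learning Methods for Finite Population Parameter Estimation in Survey Sampling. arXiv:2604.01160.

[8] An, Z., Dagdoug, M., Haziza, D. and Tillé, Y. (2026) Agnostic Model-Assisted Estimation with Machine Learning for Survey Data. arXiv:2609.10904.

[9] Srebro, N., Sridharan, K. and Tewari, A. (2010) Smoothness, Low Noise and Fast Rates. *Advances in Neural Information Processing Systems*, **23**.

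[10] Hanneke, S. (2016) The Optimal Sample Complexity of PAC Learning. *Journal of Machine Learning Research*, **17**(38), 1-15.

[11] Larsen, K.G. (2023) Bagging Is an Optimal PAC Learner. *Conference on Learning Theory*.

[12] Larsen, K.G. and Ritzert, M. (2022) Optimal Weak to Strong Learning. *Advances in Neural Information Processing Systems*, **35**.

[13] Aden-Ali, I., Høgsgaard, M.M., Larsen, K.G. and Zhivotovskiy, N. (2024) Majority-of-Three: The Simplest Optimal Learner? *Conference on Learning Theory*.

[14] Diakonikolas, I., Kane, D.M. and Stewart, A. (2017) Statistical Query Lower Bounds for Robust Estimation of High-Dimensional Gaussians and Gaussian Mixtures. *IEEE Symposium on Foundations of Computer Science*.

[15] Diakonikolas, I., Kane, D.M. and Zarifis, N. (2020) Near-Optimal SQ Lower Bounds for Agnostically Learning Halfspaces and ReLUs under Gaussian Marginals. *Advances in Neural Information Processing Systems*, **33**.

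[16] Bubeck, S., Eldan, R., Lee, Y.T. and Mikulincer, D. (2020) Network Size and Weights Size for Memorization with Two-Layers Neural Networks. arXiv:2006.02855.

[17] Barron, A.R. (1993) Universal Approximation Bounds for Superpositions of a Sigmoidal Function. *IEEE Transactions on Information Theory*, **39**, 930-945.

[18] van der Vaart, A.W. and Wellner, J.A. (1996) *Weak Convergence and Empirical Processes*. Springer, New York.

[19] Bakhvalov, N.S. (2015) On the Approximate Calculation of Multiple Integrals. *Journal of Complexity*, **31**, 502-516. Russian original, 1959.

[20] Hobby, C.R. and Rice, J.R. (1965) A Moment Problem in $L_1$ Approximation. *Proceedings of the American Mathematical Society*, **16**, 665-670.

[21] Stam, A.J. (1959) Some Inequalities Satisfied by the Quantities of Information of Fisher and Shannon. *Information and Control*, **2**, 101-112.

[22] Gill, R.D. and Levit, B.Y. (1995) Applications of the van Trees Inequality: A Bayesian Cramér–Rao Bound. *Bernoulli*, **1**, 59-79.
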